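# A Short Proof of the Optimal Cost of Differential Privacy in Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Zhu (2024) showed that $(\epsilon,\delta)$-global differential privacy forces regret $\Omega\big(\frac N\epsilon\log\frac{(e^\epsilon-1)T+\delta T}{(e^\epsilon-1)+\delta T}\big)$ in a bandit problem with $N$ arms and horizon $T$. This paper proves their theorem in a few lines, with a better constant. The proof moves the mean of one arm in small steps, each of which is a single use of the privacy definition. It needs no coupling lemma, divergence bound or change of measure. We also give short proofs of the matching upper bounds for their algorithms DP-FTPL-New and GDP-Elim-New, deriving both privacy guarantees from one inequality for truncated Laplace noise. The same argument allows arms to be eliminated individually, which removes the factor $\Delta_{\max}/\Delta_{\min}$ from the globally private upper bound.

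**Keywords:** Multi-armed bandits, differential privacy, regret lower bound, truncated Laplace noise

## 1. Introduction

In a multi-armed bandit (MAB) problem, a player repeatedly pulls one of $N$ arms and observes a random reward. Its regret after $T$ rounds is the expected reward it has lost by not always pulling the best arm. When rewards are the responses of people, later choices can disclose earlier responses. Differential privacy limits this disclosure, at the price of additional regret.

Wang and Zhu (2024) identified the price per arm as

$$\Lambda=\frac1\epsilon\log\frac{(e^\epsilon-1)T+\delta T}{(e^\epsilon-1)+\delta T}.$$

Their main theorem (Theorem 4 there) is a lower bound of this order under global privacy. Their Theorems 16 and 18 supply algorithms with privacy terms of the same order, the second up to a factor $\Delta_{\max}/\Delta_{\min}$. We reprove all three, with the same definitions and algorithms and with constants at least as good.

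The usual difficulty in the lower bound is that turning a bad arm into a good one changes a large, random number of rewards. Privacy must then be extended to such changes. We avoid this step. If the rewards of a Bernoulli arm are independently overwritten by 1 with a small probability, the result is *another Bernoulli arm*, to which the definition applies again. The theorem thus reduces to a recursion in one real variable (Section 4).

For the upper bounds, we add $\kappa=\delta/(e^\epsilon-1)$ to every probability, which makes the privacy inequality multiplicative. The noise used by Wang and Zhu is a Laplace curve with a tail of mass exactly $\kappa$ cut from each side. Restoring one tail proves privacy, even for random shifts, and the resulting inequalities multiply along a run (Section 5). This replaces their case analyses of distribution functions and stopping phases.

We do not revisit their Gaussian and Beta variants, which play no part in the optimality statement. The only outside results we use are the inequalities of Jensen and Hoeffding, and the proof of the main theorem uses neither.

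## 2. Related Work

Mishra and Thakurta (2015) initiated the study of private stochastic bandits. Shariff and Sheffet (2018) proved the $\Omega(N\log T/\epsilon)$ lower bound for $\delta=0$ using a coupling lemma of Karwa and Vadhan (2018). Azize and Basu (2022) developed a sequential version of that lemma. Azize et al. (2025) obtained the sharp asymptotic constant for Bernoulli arms by a double change of environment. Luu (2026) changes one person at a time to prove a minimax bound of order $\min\{T,\sqrt{NT}+N/\epsilon\}$ for $\delta\le1/(100T)$. That result concerns adjacent reward tables and has no logarithmic factor.

The closest proof to ours is that of Wang and Zhu (2024). Like them, and like Shariff and Sheffet, we consider the event that an arm is seldom pulled and compare with an instance where that arm is best. This plan goes back to Lai and Robbins (1985). The offset $\kappa$ is a rewriting of the standard group privacy formula (see Steinke and Ullman, 2015, Fact 2.2), and it also appears in Wang and Zhu's lower bound. Our change is to run the group privacy iteration over Bernoulli instances instead of reward vectors.

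The noise in Section 5 is the truncated Laplace distribution of Geng et al. (2018), who proved its privacy for deterministic shifts. Awan and Vadhan (2023) study more generally how to build noise that saturates a privacy constraint. Our Lemma 8 is a form of basic composition with adaptively chosen parameters, an idea due to Rogers et al. (2016). The regret calculations are the standard ones for upper confidence bounds (Auer et al., 2002) and elimination (Even-Dar et al., 2006). Private arm-by-arm elimination with fresh batches is due to Sajed and Sheffet (2019), for $\delta=0$.

## 3. Model Setting

### 3.1 Multi-armed Bandit Problems

Let $A=\{1,\dots,N\}$ with $N\ge2$, and let the horizon $T\ge2$ be known to the player. An instance assigns to each arm $i$ a distribution on $[0,1]$ with mean $\mu_i$. In round $t$ the policy pulls an arm $a_t$ and observes an independent draw from its distribution. Write $\Delta_i=\max_j\mu_j-\mu_i$, and let $N_i$ be the total number of pulls of arm $i$. The regret is

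$$Reg(T)=\sum_i\Delta_i\,\mathbb E[N_i].$$

In Sections 6 and 7, as in Wang and Zhu (2024), arm 1 is the unique best arm. The smallest and largest positive gaps are $\Delta_{\min}$ and $\Delta_{\max}$.

**Fact 1** (Hoeffding, 1963) *If $\hat\mu$ is the average of $n$ independent $[0,1]$-valued variables of mean $\mu$, and $x\ge0$, then each of the events $\hat\mu\ge\mu+x$ and $\hat\mu\le\mu-x$ has probability at most $e^{-2nx^2}$.*

### 3.2 Differential Privacy

Both definitions below are those used by Wang and Zhu. We take $\epsilon>0$ and $\delta\ge0$. Remark 12 treats $\epsilon=0$.

**Definition 1** *A policy is $(\epsilon,\delta)$-differentially private if, for every round $t$, every $A'\subseteq A$, and all histories $\mathcal F,\mathcal F'$ of the first $t-1$ rounds that differ in one reward,*

$$\Pr[a_t\in A'\mid\mathcal F]\le e^\epsilon\Pr[a_t\in A'\mid\mathcal F']+\delta.$$

Throughout, we use the notation

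$$\kappa=\frac{\delta}{e^\epsilon-1},\qquad L(u)=\frac1\epsilon\log\frac{1/2+\kappa}{u+\kappa},$$

and the equivalence

$$p\le e^\epsilon p'+\delta\quad\Longleftrightarrow\quad p+\kappa\le e^\epsilon(p'+\kappa).\tag{1}$$

### 3.3 Global Differential Privacy

A *data-revision rule* $\mathcal R$ specifies probabilities $p_t(a)$. In a revised run, an independent coin of bias $p_t(a_t)$ decides whether the reward of round $t$ is replaced before the policy sees it. The replacement lies in $[0,1]$ and may depend on the round, the arm, the reward and fresh randomness. Our lower bound uses only replacement by the constant 1.

Call $\mathcal R$ *admissible* for $S\subseteq A^T$ if $\sum_t p_t(a_t)\le1$ for all $(a_1,\dots,a_T)\in S$. On an instance $I$, let $\Pr_I[S]$ and $\Pr_{I,\mathcal R}[S]$ be the probabilities that the action sequence lies in $S$ in the ordinary and the revised run.

**Definition 2** *A policy is $(\epsilon,\delta)$-globally private if, for every instance $I$, every $S\subseteq A^T$ and every rule $\mathcal R$ admissible for $S$,*

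$$\Pr\nolimits_I[S]\le e^\epsilon\Pr\nolimits_{I,\mathcal R}[S]+\delta.$$

This is Definition 3 of Wang and Zhu, with their sums over action and reward vectors written as probabilities.

## 4. Regret Lower Bound

We show that a private policy with small worst-case regret must pull every arm many times, however bad that arm is.

**Theorem 3** *Suppose that an $(\epsilon,\delta)$-globally private policy has regret at most $R>0$ on every Bernoulli instance. Put $M=\min\{T/2,\ L(8R/T)\}$. On every Bernoulli instance with all means at most $1/3$, each arm $i$ satisfies $\Pr[N_i>M]\ge1/2$. In particular, for the means $(1/3,0,\dots,0)$,*

$$Reg(T)\ge\frac{N-1}{6}\,M.$$

**Proof** We may assume $M\ge0$. Let $n=\lfloor M\rfloor$ and $S=\{N_i\le n\}$. Keeping the other arms fixed, let $f(q)$ be the probability of $S$ when arm $i$ is Bernoulli with mean $1-q$. It suffices to show that $f(q)\le1/2$ for all $q\in[0,1]$.

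If $q\le1/e$, arm $i$ leads all other arms by more than $1/4$. On $S$ those arms receive at least $T/2$ pulls. Hence

$$f(q)\le 8R/T\qquad\text{for }q\le1/e.\tag{2}$$

Now take any $q$, suppose $n\ge1$, and overwrite each reward of arm $i$ by 1 with probability $1/n$. This rule is admissible for $S$, and the revised run is an ordinary run with $(1-1/n)q$ in place of $q$. By Definition 2 and Eq. (1),

$$f(q)+\kappa\le e^\epsilon\big(f((1-1/n)q)+\kappa\big).\tag{3}$$

Apply Eq. (3) $n$ times. Since $(1-1/n)^n\le1/e$ and $n\le L(8R/T)$, Eq. (2) gives

$$f(q)+\kappa\le e^{\epsilon n}(8R/T+\kappa)\le 1/2+\kappa.$$

This last line also holds for $n=0$, because then arm $i$ is never observed on $S$ and $f$ is constant. ■

The theorem of Wang and Zhu follows by substitution.

**Corollary 4** *Suppose that an $(\epsilon,\delta)$-globally private policy has regret at most $c_0T^\alpha$ on every instance, where $c_0>0$ and $\alpha<1$. Let*

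$$L_0=\frac1\epsilon\log\frac{(e^\epsilon-1)T^{1-\alpha}+5\delta T^{1-\alpha}}{40c_0(e^\epsilon-1)+5\delta T^{1-\alpha}}.$$

*If $T\ge3L_0$, then $Reg(T)\ge\frac{N-1}{6}\max\{L_0,0\}$ on some instance.*

**Proof** With $R=c_0T^\alpha$ we have $L_0=\frac1\epsilon\log\frac{1/5+\kappa}{8R/T+\kappa}\le L(8R/T)$. Also $L_0\le T/2$, so $M\ge L_0$. ■

Their Theorem 4 is the case $N=2$, with $1/16$ in place of $1/6$. The corollary also supplies the $N$-arm extension stated in their Remark 6.

The condition on $T$ can in fact be dropped. If $M=T/2$, then $L(8R/T)>0$ gives $R<T/16$, whereas Theorem 3 gives $R\ge T/12$. So $M=L(8R/T)$ always.

**Remark 5** The original proof connects its two instances by one large revision, which in general is not admissible. It therefore needs a group privacy inequality for a random number of changes, with the revised run on the left-hand side. That inequality is asserted there by appeal to a geometric progression. Our proof does not need it, because Eq. (3) is Definition 2 exactly as stated. The argument by contradiction and one of the two uses of Markov's inequality also disappear.

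**Remark 6** For $\delta=0$, Definition 2 follows from the usual condition (Basu et al., 2019). Let $\pi(\boldsymbol a|\boldsymbol r)$ be the probability of the actions $\boldsymbol a$ when the policy is fed the rewards $\boldsymbol r$. The usual condition says that changing one reward changes this number by a factor of at most $e^\epsilon$. After $K$ revisions it is thus at least $e^{-\epsilon K}\pi(\boldsymbol a|\boldsymbol r)$. For fixed $\boldsymbol a\in S$ and $\boldsymbol r$, admissibility and Jensen's inequality give $\mathbb E[e^{-\epsilon K}]\ge e^{-\epsilon}$. Averaging over $\boldsymbol r$ and summing over $\boldsymbol a\in S$ yields Definition 2.

Hence Theorem 3 also gives the $\Omega(N\log T/\epsilon)$ bound of Shariff and Sheffet without the Karwa–Vadhan lemma. For $\delta>0$ our lower bound, like Wang and Zhu's, is a statement about Definition 2 only.

## 5. Sufficient Conditions for Privacy

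We now turn to the matching upper bounds. Their privacy rests on one lemma about a single noisy number and one about a whole run.

### 5.1 Differential Privacy Case

Let $\rho(z)=\epsilon(1/2+\kappa)e^{-\epsilon|z|}$ and $b=L(0)$, with $b=\infty$ when $\delta=0$. For $0\le u\le1/2$ we have $\int_{L(u)}^\infty\rho=u+\kappa$. Thus $\rho$ has mass $1$ on $[-b,b]$ and mass $\kappa$ on each side of it. Let $Z$ have density $\rho$ on $[-b,b]$. Then

$$\Pr[Z\ge L(u)]=\Pr[Z\le-L(u)]=u\qquad(0<u\le1/2).\tag{4}$$

The perturbed distribution in Wang and Zhu's Lemma 15, for $n$ observations, is the law of $x_0+Z/n$.

**Lemma 7** *For every measurable $g:\mathbb R\to[0,1]$ and every integrable random variable $W$ independent of $Z$,*

$$\mathbb E[g(Z)]+\kappa\le e^{\epsilon\,\mathbb E|W|}\big(\mathbb E[g(Z+W)]+\kappa\big).$$

**Proof** First take a constant shift $w\ge0$. Let $\bar g$ equal $1$ below $-b$, equal $g$ on $[-b,b]$, and equal $0$ above $b$. Since $\rho(z+w)\le e^{\epsilon w}\rho(z)$,

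$$\mathbb E[g(Z)]+\kappa=\int\bar g(z)\rho(z)\,dz\le e^{\epsilon w}\int\bar g(z+w)\rho(z)\,dz\le e^{\epsilon w}\big(\mathbb E[g(Z+w)]+\kappa\big).$$

The last step holds because $\bar g(z+w)$ is at most $1$, $g(z+w)$ and $0$, respectively, on the same three ranges of $z$. By symmetry, every real $w$ satisfies

$$\mathbb E[g(Z+w)]+\kappa\ge e^{-\epsilon|w|}\big(\mathbb E[g(Z)]+\kappa\big).$$

Average over $w=W$ and apply Jensen's inequality. ■

### 5.2 Global Differential Privacy Case

Call a policy *batched* if it repeats the following step until the horizon cuts it off. As a function of its list of records, initially empty, it chooses an arm and a length $\ell\ge1$. It pulls that arm $\ell$ times, and records the sum of these rewards plus a fresh copy of $Z$.

**Lemma 8** *Every batched policy is $(\epsilon,\delta)$-globally private.*

**Proof** Fix an instance, a set $S$ and a rule admissible for $S$. A list $h$ of records determines the pulls made so far and the next batch. Let $c(h)$ be the sum of $p_t(a_t)$ over the pulls made so far. Let $P(h)$ and $Q(h)$ be the probabilities of $S$ when the run continues from $h$ without and with revision. We claim that

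$$P(h)+\kappa\le e^{\epsilon(1-c(h))}\big(Q(h)+\kappa\big)\qquad\text{whenever }c(h)\le1.\tag{5}$$

By Eq. (1), the case of the empty list is the lemma.

We use induction on the number of rounds left. If none are left, $P(h)=Q(h)$. Otherwise, let $m$ be the sum of $p_t(a_t)$ over the next batch. If $c(h)+m>1$, admissibility gives $P(h)=0$, and Eq. (5) holds.

If $c(h)+m\le1$, write the next record as $s+Z$ without revision and $s+Z+W$ with revision, where $s$ is the sum of the true rewards. Since $|W|$ is at most the number of revisions, $\mathbb E|W|\le m$ conditionally on those rewards. Apply Lemma 7 conditionally to $g(z)=P(h,s+z)$, and then use the induction hypothesis:

$$\begin{aligned}
P(h)+\kappa&\le e^{\epsilon m}\,\mathbb E\big[P(h,s+Z+W)+\kappa\big]\\
&\le e^{\epsilon(1-c(h))}\,\mathbb E\big[Q(h,s+Z+W)+\kappa\big]=e^{\epsilon(1-c(h))}\big(Q(h)+\kappa\big).\qquad\blacksquare
\end{aligned}$$

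Wang and Zhu's corresponding Lemma 9 requires all suboptimal arms to be dropped at once, so that the exploration schedule is fixed. Lemma 8 lets the schedule depend on the records in any way.

## 6. An Algorithm that Protects Differential Privacy

In our notation, their index policy is as follows. Put

$$B=L(1/T)=\frac1\epsilon\log\frac{T(e^\epsilon-1)+2T\delta}{2(e^\epsilon-1)+2T\delta},\qquad r(n)=\sqrt{\frac{\log T}{n}}+\frac Bn.$$

**Algorithm 1** DP-FTPL-New (Wang and Zhu, 2024)

1. Pull each arm once.
2. In every later round, let $n_i$ and $s_i$ be the current pull count and reward sum of arm $i$. Draw fresh independent copies $Z_i$ of $Z$, and pull an arm maximizing $\theta_i=(s_i+Z_i)/n_i+r(n_i)$.

**Theorem 9** *Algorithm 1 is $(\epsilon,\delta)$-differentially private, and*

$$Reg(T)\le\sum_{i\ge2}\max\Big\{\frac{16\log T}{\Delta_i},\ 4B\Big\}+3N.$$

**Proof (privacy part)** The first $N$ choices ignore the rewards. Later, changing one reward of arm $i$ has the same effect as shifting $Z_i$ by a constant in $[-1,1]$. Apply Lemma 7 and Eq. (1), with $g(z)$ the probability of choosing an arm in $A'$ given the history $\mathcal F$ and $Z_i=z$.

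**(regret part)** Call a round after the first $N$ *bad* if $\theta_1\le\mu_1$, or if $\theta_i\ge\mu_i+2r(n_i)$ for some $i\ge2$. Each of these $N$ events has probability at most $2/T$. The noise contributes $1/T$ by Eq. (4), and the empirical mean contributes $T\cdot T^{-2}$ by Fact 1 and a union bound over the pull count. So the bad rounds and the first $N$ rounds cost at most $3N$ in expectation.

If arm $i\ge2$ is pulled in any other round, then $\mu_1<\theta_1\le\theta_i<\mu_i+2r(n_i)$. Hence

$$1\le n_i<\max\{16\log T/\Delta_i^2,\ 4B/\Delta_i\}.$$

Each pull increases $n_i$, so this maximum also bounds the number of such pulls. ■

This is Wang and Zhu's Theorem 16, with $3N$ in place of $4N$.

## 7. Algorithms that Protect Global Differential Privacy

Their elimination policy uses the noise for $(\epsilon,\delta/2)$, which we denote by $Z'$. Let $B'$ be the value of $L(T^{-2})$ for these parameters:

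$$B'=\frac1\epsilon\log\frac{T^2(e^\epsilon-1)+T^2\delta}{2(e^\epsilon-1)+T^2\delta}.$$

**Algorithm 2** Start with all arms active. For $k=1,2,\dots$, until the horizon:

1. Pull each active arm in turn $\ell_k=\lceil\max\{32\cdot4^k\log T,\ 4\cdot2^kB'\}\rceil$ times.
2. For each active arm $i$, add a fresh copy of $Z'$ to its reward sum in this phase, and divide by $\ell_k$ to obtain $\theta_i$.
3. Call an active arm $i$ *beaten* if $\theta_j\ge\theta_i+2^{-k}$ for some active $j$.
   - Version (a): if all active arms but one are beaten, deactivate the beaten arms.
   - Version (b): always deactivate the beaten arms.

Version (a) is GDP-Elim-New, with its phase lengths rounded up. Version (b) eliminates arms individually. One proof covers both.

**Theorem 10** *Both versions of Algorithm 2 are $(\epsilon,\delta)$-globally private. With $d_i=\Delta_{\min}$ in version (a) and $d_i=\Delta_i$ in version (b),*

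$$Reg(T)\le\sum_{i\ge2}\Delta_i\Big(\frac{704\log T}{d_i^2}+\frac{32B'}{d_i}\Big)+4.$$

**Proof** Both versions are batched, so Lemma 8 gives privacy, even with $\delta/2$.

By Fact 1 and Eq. (4), a completed batch of phase $k$ has $|\theta_i-\mu_i|\ge2^{-k}/2$ with probability at most $2T^{-4}+2T^{-2}$, given the past. There are at most $T$ batches, so the event that this ever happens contributes at most $4$ to the regret.

Outside this event, arm 1 is never beaten, and it beats each active arm $i$ once $2^k\ge2/\Delta_i$. So arm $i\ge2$ is not pulled after the first phase $K$ with $2^K\ge2/d_i$. We have $2^K<4/d_i$ and $\ell_k\le33\cdot4^k\log T+4\cdot2^kB'$. Therefore

$$N_i\le\sum_{k\le K}\ell_k\le44\cdot4^K\log T+8\cdot2^KB'\le\frac{704\log T}{d_i^2}+\frac{32B'}{d_i}.\qquad\blacksquare$$

Version (a) gives Wang and Zhu's Theorem 18, with $704$ and $4$ in place of $1024$ and $4N$.

**Remark 11** All the privacy terms have order $\Lambda$. The function $H(x)=\int_0^x\frac{ds}{\epsilon(1+\kappa e^s)}$ is increasing and concave, with $H(0)=0$ and $H(\log T)=\Lambda$. For $0<u\le1/2$,

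$$L(u)=\int_0^{\log(1/(2u))}\frac{ds}{\epsilon(1+2\kappa e^s)}.$$

Hence $B\le\Lambda$ and $B'=H(\log(T^2/2))\le2\Lambda$. In the other direction, let $\beta=\min\{1,(1-\alpha)/2\}$. Once $T^{(1-\alpha)/2}\ge16c_0$, we have

$$L(8c_0T^{\alpha-1})\ge\tfrac12H(\beta\log T)\ge\beta\Lambda/2.$$

Thus the lower bound is $\Omega(N\Lambda)$, while Algorithms 1 and 2(b) have regret $O\big(\sum_{i\ge2}\log T/\Delta_i+N\Lambda\big)$.

**Remark 12** The case $\epsilon=0<\delta$ follows by taking limits. As $\epsilon\to0$, $L(u)$ tends to $(1/2-u)/\delta$, and $Z$ tends in total variation to the uniform law on $[-\frac1{2\delta},\frac1{2\delta}]$. The regret lower bound passes to the limit because $(0,\delta)$-privacy implies $(\epsilon,\delta)$-privacy for all $\epsilon>0$. The regret upper bounds use the noise only through Eq. (4), which remains true. The privacy proofs do not depend on the values of $B$ and $B'$, so we may fix these at their limits and let $\epsilon\to0$ in the finitely many noise draws.

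## 8. Conclusions

The lower bound of Wang and Zhu follows from a one-variable recursion, because a small revision of a Bernoulli arm is again a Bernoulli arm. The privacy of their two optimal algorithms follows from restoring one tail of the truncated Laplace density. The bounds meet because the same function $L$ gives both the number of pulls that privacy forces and the quantiles of the noise. With individual elimination, the privacy terms match without any condition on $\Delta_{\max}/\Delta_{\min}$.
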